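\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Trelax}{T_{\mathrm{relax}}}
\newcommand{\Tmix}{T_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Rapid Mixing of Disordered Spin Systems\\ on Arbitrary Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Glauber dynamics on arbitrary planar graphs, with no bound on the degrees. For the hard-core model on a tree, the dynamics mixes in polynomial time at every fugacity. On planar graphs this fails, and approximate counting is NP-hard at large fugacity. We prove that if each vertex of a planar graph is deleted with probability $1/2$, then for every fixed fugacity the mixing time is again polynomial, with high probability.

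This is one case of a sharp threshold for general spin systems. Suppose that the update at a vertex $v$ ignores its neighbors with probability $1-r_v$, where the $r_v$ are independent random variables bounded away from $1$. If their means are at most $1/2-\eps$, then on every planar graph the relaxation time is polynomial with high probability. If the means may be $1/2+\eps$, it can be $\exp(\Omega(\sqrt n))$.

The proof rests on a new separator theorem. Every large planar graph has two vertex sets of linear size that a uniformly random set of the other vertices separates with constant probability. An entropy argument lets us apply this theorem recursively in a fixed random environment. The same argument shows that site percolation with $p<1/2$ on any planar graph has treedepth $O(\log n)$, as a tree does.
\end{abstract}

\section{Introduction}

The subject of this paper is the Glauber dynamics on an \emph{arbitrary} planar graph in the presence of random disorder. Our leading example is the hard-core model. Given a graph $G=(V,E)$ on $n$ vertices and a fugacity $\lambda>0$, its Gibbs distribution $\mu$ gives each independent set $\sigma$ probability proportional to $\lambda^{|\sigma|}$. A step of the Glauber dynamics picks a uniformly random vertex and resamples its state from $\mu$, conditional on all other vertices. We measure convergence by the relaxation time $\Trelax$, which is the inverse spectral gap, and by the mixing time $\Tmix$.

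On trees one can bound these quantities without reference to the maximum degree $\Delta$. Efthymiou, Hayes, \v{S}tefankovi\v{c} and Vigoda~\cite{EHSV} proved that $\Trelax=O(n)$ on every tree when $\lambda\le1.3$, and Chen, Yang, Yin and Zhang~\cite{CYYZ} extended this to $\lambda<e^2$. At large fugacity there is a polynomial slowdown~\cite{RSVVY}, but nothing worse: Eppstein and Frishberg~\cite{EF} showed that $\Tmix\le n^{O(1+|\log\lambda|)}$ on every tree. Planar graphs behave differently. The dynamics is slow on the square lattice at large $\lambda$~\cite{Ran}, and approximate counting on planar graphs is NP-hard for $\lambda\ge312$~\cite{GJM}.

We ask how much disorder it takes to make every planar graph behave like a tree. Write $G_p$ for the random induced subgraph of $G$ that keeps each vertex independently with probability $p$.

\begin{theorem}\label{thm:hardcore}
Let $\lambda>0$ and $p\in[0,1]$ satisfy $p\lambda/(1+\lambda)<1/2$. There is $C=C(p,\lambda)$ such that for every planar graph $G$ on $n\ge2$ vertices, with probability at least $1-1/n$, the Glauber dynamics for the hard-core model on $G_p$ has $\Tmix\le n^{C}$. In particular, when $p\le1/2$ this holds for every $\lambda$.
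\end{theorem}

Theorem~\ref{thm:hardcore} follows from a result about all spin systems. A \emph{spin system} on $G$ has a finite set of spins and a Gibbs distribution
\[
\mu(\sigma)\ \propto\ \prod_{v\in V}\lambda_v(\sigma_v)\prod_{uv\in E}\psi_{uv}(\sigma_u,\sigma_v),
\]
where the weights are nonnegative. Hard constraints are allowed. A partial configuration is \emph{feasible} if it has positive probability.

\begin{definition}
Let $r\in[0,1]^V$. A spin system has \emph{sensitivity at most $r$} if for each vertex $v$ there is a distribution $\pi_v$ on spins such that
\[
\mu(\sigma_v=i\mid\sigma_{V\setminus\{v\}}=\tau)\ \ge\ (1-r_v)\,\pi_v(i)
\]
for every spin $i$ and every feasible $\tau$.
\end{definition}

Thus an update at $v$ can ignore the neighbors of $v$ with probability $1-r_v$. In the hard-core model we may take $r_v=\lambda/(1+\lambda)$, whatever the degree of $v$. A deleted or pinned vertex has $r_v=0$. Our main result asks only that the \emph{mean} sensitivity be below $1/2$.

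\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a planar graph on $n\ge2$ vertices and let $b,\eps>0$. Let $(r_v)_{v\in V}$ be independent random variables with $0\le r_v\le1-b$ and $\E r_v\le1/2-\eps$. Then, with probability at least $1-1/n$, every spin system on $G$ with sensitivity at most $r$ satisfies
\[
\Trelax\ \le\ n^{C\eps^{-2}\ln(8/(b\eps))}.
\]
\end{theorem}

The spin system may be chosen after $r$ is revealed. The theorem covers hard-core models with independent bounded random fugacities satisfying $\E[\lambda_v/(1+\lambda_v)]\le1/2-\eps$. On planar graphs of bounded degree it also covers Ising models, Potts models and spin glasses with bounded couplings on $G_{1/2}$, at every positive temperature.

The constant $1/2$ cannot be improved. The Widom--Rowlinson model has spins $0,+,-$ with weights $1,z,z$, and it forbids a $+$ next to a $-$. On $G_p$ its sensitivity is at most $2z/(1+2z)$ at kept vertices and $0$ at deleted ones, so the mean is less than $p$.

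\begin{theorem}\label{thm:sharp}
For every $p\in(1/2,1]$ there is $z>0$ such that the following holds. If $G$ is the $L\times L$ rhombus of the triangular lattice, then with probability $1-e^{-\Omega(L)}$ the Widom--Rowlinson model on $G_p$ has $\Trelax\ge e^{\Omega(L)}$.
\end{theorem}

The value $1/2$ is the site percolation threshold of the triangular lattice. On a general planar graph, however, percolation below $1/2$ need not be subcritical. On a tree of large degree, for instance, its clusters have polynomial size. So Theorem~\ref{thm:main} cannot be proved by showing that clusters are small. We use the following theorem instead. It is an estimate of Russo--Seymour--Welsh type that assumes no symmetry and no bound on the degrees.

\begin{theorem}\label{thm:separator}
There are absolute constants $c>0$ and $n_0\ge2$ such that every planar graph on $n\ge n_0$ vertices has disjoint vertex sets $A,B$, each of size at least $n/1200$, with the following property. With probability at least $c$, a uniformly random subset of $V\setminus(A\cup B)$ meets every path from $A$ to $B$.
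\end{theorem}

Our proof also gives a purely structural result. The \emph{treedepth} of the empty graph is $0$. For a disconnected graph it is the maximum over the components. For a connected graph it is one more than the least treedepth left by deleting a vertex. An $n$-vertex tree has treedepth $O(\log n)$.

\begin{theorem}\label{thm:treedepth}
There is an absolute constant $C$ such that for every $p<1/2$ and every planar graph $G$ on $n\ge2$ vertices, with probability at least $1-1/n$, the treedepth of $G_p$ is at most $C(1/2-p)^{-2}\ln n$.
\end{theorem}

We turn to earlier work. For the hard-core model on planar graphs, Hayes~\cite{Hay} proved rapid mixing when $\lambda=O(1/\sqrt\Delta)$. Guo and Zhang~\cite{GZ} recently removed the dependence on $\Delta$, giving an FPRAS when $\lambda$ is a sufficiently small constant. Chen~\cite{Che} obtained mixing bounds by applying two-block factorizations recursively along separators, for graphs of bounded treewidth and for planar graphs with strong spatial mixing. We use a recursion of the same kind. None of these results applies at arbitrary fugacity on a diluted planar graph. Even a treewidth bound of $O(\log n)$ would give only $n^{O(\log n)}$ through~\cite{EF,Che}.

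The comparison of a spin system with site percolation is the disagreement percolation of van den Berg and Maes~\cite{BM}. See~\cite{BS} for the hard-core model, and~\cite{HS} for the minorization that we call sensitivity. Gielis and Maes~\cite{GM} averaged this comparison over disorder to prove uniqueness on lattices. Dynamics under such disorder was studied on $\mathbb Z^d$ by Cesi, Maes and Martinelli~\cite{CMM}, and for strong random fields on graphs of bounded degree by Han~\cite{Han}. For percolation on general planar graphs, Peled~\cite{Pel} proved that crossings of circle packings are unlikely when $p$ is a sufficiently small constant. Glazman, Harel and Zelesko~\cite{GHZ} proved that at $p\le1/2$ an infinite planar graph has either no infinite cluster or infinitely many. We borrow their arc-splitting argument in Lemma~\ref{lem:block}.

Our proof has two new parts. The first is the proof of Theorem~\ref{thm:separator}. Suppose that every annulus with many vertices on both sides is crossed by many percolation interfaces. Nonnegativity of a variance then shows that crossings from two \emph{independent} samples rarely meet. A fixed-point argument assembles such crossings into a planar drawing of $K_5$, which is impossible.

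The second part handles the disorder. A recursion on Theorem~\ref{thm:separator} has $O(\log n)$ levels, each of constant expected cost. These costs are dependent, and we need to bound their sum along the worst branch. A union bound at each level gives only $O(\log^2n)$. We observe that naming the worst branch reveals only $O(\log n)$ bits about the environment. Hence it significantly biases only $O(\log n)$ vertices, and we pay for each of these once.

Section~\ref{sec:prelim} collects definitions and standard tools. Section~\ref{sec:variance} derives Theorems~\ref{thm:hardcore}, \ref{thm:main} and~\ref{thm:treedepth} from Theorem~\ref{thm:separator}, which is proved in Sections~\ref{sec:separator} and~\ref{sec:meet}. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}.

\begin{remark}
The absolute constants are very large and we have not tried to reduce them. The threshold is sharp for the class of spin systems in Theorem~\ref{thm:main}. We do not claim that it is sharp for the hard-core model alone. We also leave open the case of random sensitivities with mean exactly $1/2$.
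\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Standard Definitions}

The Glauber dynamics is reversible with respect to $\mu$, and its eigenvalues are nonnegative. Its relaxation time is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue. Its mixing time is the number of steps needed to come within total variation distance $1/(2e)$ of $\mu$ from the worst start. If $\mu_{\min}$ is the least positive value of $\mu$, then
\begin{equation}\label{eq:mix}
\Tmix\le\big\lceil\Trelax\,\ln(2e/\mu_{\min})\big\rceil .
\end{equation}

\subsection{Approximate Tensorization of Variance}

For $U\subseteq V$ and a feasible configuration $\tau$ on $V\setminus U$, let $\mu_U^\tau$ be the conditional distribution on $U$. We write $\Var_U(f)$ for the variance of $f$ conditional on the spins outside $U$, and $\Var_U^\tau(f)$ for its value at $\tau$. Let $K(U)$ be the least $K\ge1$ such that
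\[
\Var_U^\tau(f)\le K\sum_{v\in U}\mu_U^\tau(\Var_v(f))
\]
for every feasible $\tau$ and every $f$. Clearly $K(U)=1$ if $|U|\le1$. The variational formula for the spectral gap gives
\begin{equation}\label{eq:relax}
\Trelax\le nK(V).
\end{equation}

\subsection{Decomposition of Variance}

We use a standard two-block factorization (compare~\cite{Che}).

\begin{lemma}\label{lem:twoblock}
Let $A,B\subseteq U$ be disjoint and let $g>0$. Suppose that under each $\mu^\tau_U$, the laws of $\sigma_B$ given any two feasible values of $\sigma_A$ are within total variation distance $1-g$. Then
\[
K(U)\le(4/g)\max\{K(U\setminus A),K(U\setminus B)\}.
\]
\end{lemma}

\begin{proof}
Let $\nu=\mu_U^\tau$. On the mean-zero functions in $L^2(\nu)$, let $\Pi_A$ and $\Pi_B$ be the conditional expectations given $\sigma_A$ and $\sigma_B$. Any two rows of the reversible kernel $\sigma_A\to\sigma_B\to\sigma_A$ are within distance $1-g$. Hence $\|\Pi_B\Pi_A\|^2=\|\Pi_A\Pi_B\Pi_A\|\le1-g$. Since $\Pi_A$ and $\Pi_B$ are orthogonal projections, $\|\Pi_A+\Pi_B\|\le1+\|\Pi_B\Pi_A\|\le2-g/2$. So for mean-zero $f$,
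\[
\nu(\Var_{U\setminus A}(f))+\nu(\Var_{U\setminus B}(f))=\langle f,(2-\Pi_A-\Pi_B)f\rangle\ge(g/2)\Var_U^\tau(f).
\]
Now bound the two terms on the left using $K(U\setminus A)$ and $K(U\setminus B)$.
\end{proof}

\subsection{Percolation and Planarity}

In site percolation each vertex is independently \emph{open} or \emph{closed}. We use two classical inequalities~\cite{Gri}. Harris's inequality says that decreasing events are positively correlated. The BK inequality says that an increasing event of probability $q$ has $k$ disjoint witnesses with probability at most $q^k$. We also use the van Kampen--Flores theorem~\cite{MatB}: under any continuous map from $K_5$ to the plane, two edges with no common endpoint have intersecting images.

\section{Variance Factorization}\label{sec:variance}

In this section we assume Theorem~\ref{thm:separator}. We bound $K(V)$ through a fractional version of treedepth.

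Fix $s\in[0,1]^V$. Let $A,B\subseteq U$ be disjoint sets with no edge between them. Open each $v\in U\setminus(A\cup B)$ independently with probability $s_v$. An \emph{open connection} is a path in $G[U]$ from $A$ to $B$ whose interior vertices lie outside $A\cup B$ and are open. Let $X$ be the largest number of internally disjoint open connections. By Menger's theorem, $X$ is also the least number of open vertices that meet all open connections. Put $\cut(U;A,B)=\E X$.

\begin{definition}
The \emph{depth} $\Phi=\Phi_s$ is defined by $\Phi(\emptyset)=0$ and
\[
\Phi(U)=1+\min\Big\{\min_{v\in U}\Phi(U\setminus\{v\}),\ \min_{A,B}\big[\cut(U;A,B)+\max\{\Phi(U\setminus A),\Phi(U\setminus B)\}\big]\Big\},
\]
where $A,B$ range over nonempty disjoint subsets of $U$ with no edge between them.
\end{definition}

The first lemma is deterministic and does not use planarity. The second is the main step of this section.

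\begin{lemma}\label{lem:det}
Let $a>0$ and suppose that $s_v\ge r_v+a$ for all $v$. Every spin system with sensitivity at most $r$ satisfies $K(U)\le(4/a)^{\Phi_s(U)}$ for all $U\subseteq V$.
\end{lemma}

\begin{lemma}\label{lem:entropy}
There is an absolute constant $C_1$ with the following property. Let $G$ be planar with $n\ge2$ vertices, let $\delta>0$, and let $s_v\in[0,1]$ be independent with $\E s_v\le1/2-\delta$. Then for every $u\ge0$,
\[
\PP\big(\Phi_s(V)>C_1\delta^{-2}(u+\ln n)\big)\le e^{-u}.
\]
\end{lemma}

We first deduce the theorems and then prove the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s_v=\min\{1,r_v+\eps/2\}$ and $a=b\eps/2$. Then $s_v\ge r_v+a$ and $\E s_v\le1/2-\eps/2$. By Lemma~\ref{lem:entropy} with $u=\ln n$, we have $\Phi_s(V)\le8C_1\eps^{-2}\ln n$ with probability at least $1-1/n$. This event depends only on $r$. On it, Lemma~\ref{lem:det} and~\eqref{eq:relax} give the stated bound.
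\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardcore}]
Give the deleted vertices fugacity $0$. Take $\pi_v$ to be the unoccupied state, with $r_v=\lambda/(1+\lambda)$ at kept vertices and $r_v=0$ at deleted ones. Theorem~\ref{thm:main} applies with $b=1/(1+\lambda)$ and $\eps=1/2-p\lambda/(1+\lambda)$. Omitting the updates at deleted vertices can only decrease the relaxation time. Since $\ln(1/\mu_{\min})=O_\lambda(n)$, the result follows from~\eqref{eq:mix}.
\end{proof}

For fixed $p<1/2$ this proof gives $\Trelax\le n^{O(\log(2+\lambda))}$. At large $\lambda$ this has the same form as the bound for trees in~\cite{EF}.

\begin{proof}[Proof of Theorem~\ref{thm:treedepth}]
Let $s$ be the indicator of the set $W$ of kept vertices. We show by induction that $G[U\cap W]$ has treedepth at most $\Phi_s(U)$. Deleting a vertex lowers treedepth by at most $1$. Given $A$ and $B$, we can delete $\cut(U;A,B)$ vertices from $G[U\cap W]$ so that no component meets both sets. Each component then lies in $U\setminus A$ or in $U\setminus B$. Treedepth is monotone under taking subgraphs, so the induction is complete. Now apply Lemma~\ref{lem:entropy} with $\delta=1/2-p$ and $u=\ln n$.
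\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
We use induction on $|U|$ and treat the two options in the definition of $\Phi$. For $v\in U$, Lemma~\ref{lem:twoblock} applies with $A=U\setminus\{v\}$, $B=\{v\}$ and $g=1-r_v\ge a$. Hence
\begin{equation}\label{eq:delete}
K(U)\le(4/a)K(U\setminus\{v\}).
\end{equation}

Now let $A,B\subseteq U$ be disjoint with no edge between them. Open each $v\in U\setminus(A\cup B)$ with probability $r_v$, and let $g$ be the probability that there is no open connection. We check the hypothesis of Lemma~\ref{lem:twoblock} with the coupling of~\cite{BM}.

Take two copies of $\mu_U^\tau$, conditioned on two values of $\sigma_A$, and regard $A$ as revealed. While some unrevealed $v\in U\setminus(A\cup B)$ is adjacent to $A$ or to a revealed open vertex, reveal it as follows. In each copy the current conditional law of $\sigma_v$ is an average of fully conditioned laws, so it is at least $(1-r_v)\pi_v$. If $v$ is closed, give it the same spin in both copies, drawn from $\pi_v$. If $v$ is open, draw its spin in each copy from the remaining part of the law.

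Suppose there is no open connection. When the process stops, every revealed vertex with an unrevealed neighbor in $U$ is closed, so its two spins agree. The two conditional laws on the unrevealed set are therefore equal. This set contains $B$, so the hypothesis holds.

To bound $g$, first open vertices with probabilities $s_v$. Then close each open $v$ with probability $(s_v-r_v)/s_v\ge a$. Closing a suitable set of $X$ vertices destroys every open connection. By Jensen's inequality, $g\ge\E a^X\ge a^{\cut(U;A,B)}$. Therefore
\[
K(U)\le(4/a)^{1+\cut(U;A,B)}\max\{K(U\setminus A),K(U\setminus B)\}.
\]
Together with~\eqref{eq:delete}, this completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
For each $U$ with $|U|\ge n_0$, fix sets $A_U,B_U$ given by Theorem~\ref{thm:separator} for $G[U]$. There is no edge between them, since $c>0$. When vertices are open with probability $1/2$, the BK inequality bounds the number $X$ of disjoint open connections from $A_U$ to $B_U$:
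\begin{equation}\label{eq:bk}
\E X\le\sum_{k\ge1}(1-c)^k\le1/c.
\end{equation}

Let $\mathcal B$ be any event determined by $s$ with $\PP(\mathcal B)=e^{-t}>0$, and let $\QQ=\PP(\cdot\mid\mathcal B)$. We will prove that
\begin{equation}\label{eq:goal}
\E_\QQ\Phi_s(V)\le C_1\delta^{-2}(t+\ln n).
\end{equation}
If the event in the lemma has positive probability, then applying~\eqref{eq:goal} to it gives $t>u$, as required.

\emph{The worst branch.} Order the vertices, and write $s_{<v}$ for the values before $v$. Put $\ell=\lceil1200\ln n\rceil$ and $U_0=V$. We define bits $\xi_1,\dots,\xi_\ell$, sets $U_0\supseteq\dots\supseteq U_\ell$ and sets $Y_0\subseteq\dots\subseteq Y_\ell$. All are functions of $s$, and $U_j$ depends only on $\xi_1,\dots,\xi_j$. Once $\xi_1,\dots,\xi_j$ are defined, let
\[
h_v^j=\E_\QQ[s_v\mid s_{<v},\xi_1,\dots,\xi_j],\qquad
Y_j=\{v:\ h_v^i>1/2\text{ for some }0\le i\le j\}.
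\]
Suppose $|U_j|\ge n_0$. Let $U_{j+1}$ be whichever of $U_j\setminus A_{U_j}$ and $U_j\setminus B_{U_j}$ makes $\Phi(U_{j+1}\setminus Y_j)$ larger, taking the first in a tie. Let $\xi_{j+1}$ record the choice, and put
\[
x_j=\cut(U_j\setminus Y_j;\ A_{U_j}\setminus Y_j,\ B_{U_j}\setminus Y_j).
\]
If instead $|U_j|<n_0$, put $U_{j+1}=U_j$, $\xi_{j+1}=0$ and $x_j=0$.

In both cases the definition of $\Phi$ gives
\[
\Phi(U_j\setminus Y_j)\le1+x_j+\Phi(U_{j+1}\setminus Y_j)
\le1+x_j+|Y_{j+1}\setminus Y_j|+\Phi(U_{j+1}\setminus Y_{j+1}).
\]
(The first inequality is trivial if $Y_j$ contains $A_{U_j}$ or $B_{U_j}$.) Also $\Phi(V)\le|Y_0|+\Phi(U_0\setminus Y_0)$. Our choice of $\ell$ ensures that $|U_\ell|<n_0$, and $\Phi(U)\le|U|$ always holds. Hence
\begin{equation}\label{eq:telescope}
\Phi(V)\le n_0+\ell+\sum_{j<\ell}x_j+|Y_\ell|.
\end{equation}

\emph{The cuts are small.} Work under $\QQ$ and condition on $\xi_1,\dots,\xi_j$. This fixes $U_j$, and whether $v\in Y_j$ is now determined by $s_{<v}$. Using fresh randomness, open each $v\notin Y_j$ with probability $s_v$, and close each $v\in Y_j$. Given $s_{<v}$ and the earlier states, $v$ is open with probability $h_v^j\mathbf 1\{v\notin Y_j\}\le1/2$. So the open set is stochastically dominated by percolation at $1/2$. Removing vertices from $A_{U_j}$ and $B_{U_j}$ cannot increase $X$. Thus~\eqref{eq:bk} gives $\E_\QQ x_j\le1/c$.

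\emph{Few vertices are biased.} For fixed $v$, the sequence $h_v^0,\dots,h_v^\ell$ is a martingale under $\QQ$. If $v\in Y_\ell$, then at some time it exceeds $\E_\PP s_v$ by more than $\delta$. Write $\xi=(\xi_1,\dots,\xi_\ell)$. Doob's maximal inequality and Pinsker's inequality give
\[
\QQ(v\in Y_\ell)\le\frac{\E_\QQ(h_v^\ell-\E_\PP s_v)^2}{\delta^2}
\le\frac1{2\delta^2}\,\E_\QQ\,\KL\big(\QQ(s_v\in\cdot\mid s_{<v},\xi)\,\big\|\,\PP(s_v\in\cdot)\big).
\]
Since $\PP$ is a product measure, we can sum over $v$ by the chain rule for relative entropy, as in Marton's argument~\cite{Mar}. The measure $\QQ(\cdot\mid\xi=\zeta)$ is $\PP$ conditioned on an event of probability $e^{-t}\QQ(\xi=\zeta)$. Therefore
\[
\E_\QQ|Y_\ell|\le\frac1{2\delta^2}\sum_\zeta\QQ(\xi=\zeta)\big(t-\ln\QQ(\xi=\zeta)\big)\le\frac{t+\ell\ln2}{2\delta^2}.
\]
Substituting both estimates in~\eqref{eq:telescope} proves~\eqref{eq:goal}.
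\end{proof}

\begin{remark}
Without disorder, Lemma~\ref{lem:entropy} is not needed and the value $1/2$ itself is allowed. If $r_v\le1/2$ for all $v$, the coupling above has $g\ge c$ for $A_U,B_U$. Lemma~\ref{lem:twoblock} then gives $K(V)\le8^{n_0}(4/c)^\ell=n^{O(1)}$.
\end{remark}

\section{Random Separators for Planar Graphs}\label{sec:separator}

We now prove Theorem~\ref{thm:separator}. Adding edges only makes separation harder, so we assume that $G$ is a simple triangulation of the sphere with $n>900$. Its dual $H$ is cubic and $3$-connected. The faces of $H$, taken with their boundaries, are called \emph{cells}, and they correspond to the vertices of $G$. Each cell is open or closed with probability $1/2$. An edge of $H$ belongs to the \emph{interface} if its two cells have different states. Since $H$ is cubic, the interface is a union of disjoint cycles.

For each $v\in V$ choose a vertex $t(v)$ of $H$ on the cell of $v$. The \emph{mass} of a set $W\subseteq V(H)$ is $|t^{-1}(W)|/n$. Put $\eta=1/300$. A set is \emph{heavy} if its mass is at least $\eta$, and \emph{light} otherwise. A single vertex has mass at most $3/n$, so it is light. A \emph{heavy pair} $P=(A,B)$ consists of two disjoint heavy connected subsets of $V(H)$.

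A \emph{$P$-crossing} is a path of interface edges from $A$ to $B$ whose interior vertices avoid $A\cup B$. Let $X_P$ be the number of $P$-crossings, and let $N_P=\E X_P$. The theorem follows from two lemmas.

\begin{lemma}\label{lem:few}
Some heavy pair $P$ has $N_P\le10^7$.
\end{lemma}

\begin{lemma}\label{lem:block}
There is an absolute constant $c_1>0$ such that the following holds. If $P=(A,B)$ has $N_P\le10^7$, then with probability at least $c_1$ no path of open vertices of $G$ joins $t^{-1}(A)$ to $t^{-1}(B)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:separator}]
The lemmas give disjoint $A_0,B_0\subseteq V$, each of size at least $n/300$, that no open path joins with probability at least $c_1$. Here the endpoints of the path must also be open. We remove this requirement by passing to subsets.

Let $Z$ count the vertices of $B_0$ adjacent to an open cluster of $G-B_0$ that meets $A_0$. There is no open path exactly when these $Z$ vertices are closed, so $\E2^{-Z}\ge c_1$. Now force a uniformly random subset $B_1\subseteq B_0$ to be open. Averaged over $B_1$, the probability of no open path becomes $\E4^{-Z}\ge c_1^2$. Also $\PP(|B_1|<|B_0|/4)\le e^{-|B_0|/8}\le c_1^2/2$ for large $n$. So for some fixed $B_1$ of size at least $n/1200$, the probability is at least $c_1^2/2$.

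Keep $B_1$ open and repeat the argument with $A_0$ in place of $B_0$. For large $n$ we obtain $A_1\subseteq A_0$ of size at least $n/1200$ such that, with $A_1\cup B_1$ forced open, there is no open path with probability at least $c_1^4/8$. On that event the closed vertices meet every path from $A_1$ to $B_1$.
\end{proof}

For Lemma~\ref{lem:few} we need a topological fact, which is proved in Section~\ref{sec:meet}. For nonnegative weights $\alpha,\beta$ on the paths of $H$, write
\[
\langle\alpha,\beta\rangle=\sum_{S,\,S'\text{ sharing a vertex}}\alpha(S)\beta(S').
\]

\begin{lemma}\label{lem:meet}
For each heavy pair $P=(A,B)$, let $\nu_P$ be any probability distribution on paths of $H$ from $A$ to $B$. Then there are heavy pairs $P,P'$, possibly equal, with $\langle\nu_P,\nu_{P'}\rangle\ge1/48000$.
\end{lemma}

A path \emph{borders} a cell if it contains an edge of that cell. Two paths are \emph{close} if they border a common cell.

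\begin{claim}\label{claim:close}
Let $P,P'$ be heavy pairs. In every configuration there are at most $50(X_P+X_{P'})$ close pairs $(S,S')$ in which $S$ is a $P$-crossing and $S'$ is a $P'$-crossing.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Suppose that $N_P>10^7$ for every heavy pair. Define
\[
\nu_P(S)=\PP(S\text{ is a $P$-crossing})/N_P.
\]
Whether $S$ is a $P$-crossing depends only on the cells that $S$ borders. Hence only close pairs contribute to $\Cov(X_P,X_{P'})$. Two crossings that share a vertex are close, since each borders at least two of the three cells at that vertex. Claim~\ref{claim:close} therefore gives
\[
\Cov(X_P,X_{P'})\le50(N_P+N_{P'})-N_PN_{P'}\langle\nu_P,\nu_{P'}\rangle .
\]
So $\Cov(X_P/N_P,X_{P'}/N_{P'})\le10^{-5}-\langle\nu_P,\nu_{P'}\rangle$, including when $P=P'$. It follows that
\[
0\le\Var\Big(\frac{X_P}{N_P}+\frac{X_{P'}}{N_{P'}}\Big)\le4\cdot10^{-5}-2\langle\nu_P,\nu_{P'}\rangle .
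\]
Thus $\langle\nu_P,\nu_{P'}\rangle\le1/50000$ for all $P,P'$, which contradicts Lemma~\ref{lem:meet}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:close}]
A $P$-crossing is an arc of an interface cycle between consecutive visits to $A\cup B$. So distinct $P$-crossings share no edge and no interior vertex. At most two of them border any one cell. Indeed, if three did, their interiors together with $A$, $B$ and the interior of the cell would form a $K_{3,3}$ minor on the sphere. The same holds for $P'$.

Cut the interface cycles at the endpoints of all $P$-crossings and $P'$-crossings. Call a resulting open arc a \emph{piece} if it lies in a crossing. There are $k\le2(X_P+X_{P'})$ pieces. They are disjoint, and each lies in at most one crossing of each kind.

At each cell, number the bordering $P$-crossings by $i\in\{1,2\}$ and the bordering $P'$-crossings by $j\in\{1,2\}$. For each $(i,j)$ that occurs, choose a piece of each of the two crossings that borders the cell. If these pieces differ, join them by a curve through the cell. For fixed $(i,j)$ there is at most one curve in each cell. The curves therefore define a planar graph on the pieces, with at most $3k$ adjacent pairs.

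Every close pair $(S,S')$ is determined by a single piece, or by an ordered adjacent pair in one of these four graphs. So there are at most $k+4\cdot2\cdot3k=25k$ close pairs.
\end{proof}

The proof of Lemma~\ref{lem:block} is the only step in proving Lemmas~\ref{lem:few} and~\ref{lem:block} that uses the symmetry between open and closed. The division of the boundary into arcs follows~\cite{GHZ}.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Take spanning trees of $H[A]$ and $H[B]$, and thicken them slightly to disjoint disks $D_A$ and $D_B$. Let $R$ be the annulus between the disks, including its boundary. The edges of $H$ cut $\partial D_A$ into arcs $\alpha_1,\dots,\alpha_M$ in cyclic order, each contained in a cell. An \emph{open arm} is a curve in $R$ from $\partial D_A$ to $\partial D_B$ that meets only open cells. A \emph{closed arm} is defined in the same way.

Let $E_i$ be the event that an open arm starts on $\alpha_i$. This event is increasing and has probability at most $1/2$. An open path from $t^{-1}(A)$ to $t^{-1}(B)$ yields an open arm. So it suffices to bound from below the probability that no $E_i$ occurs.

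Suppose an open arm starts at $x$ and a closed arm starts at $x'$. We claim that a $P$-crossing leaves $\partial D_A$ on each of the two arcs between $x$ and $x'$. Each of these arcs contains an odd number of endpoints of the interface in $R$. An interface arc with both ends on $\partial D_A$ splits $R$ in two. Both $x$ and $x'$ lie in the part containing $\partial D_B$, because arms avoid the interface. So such an interface arc contributes an even number of endpoints. Some interface arc must then end on $\partial D_B$, which proves the claim.

Put $k=2\cdot10^7$ and $\theta=1/(4k)$. Divide $1,\dots,M$ greedily into intervals, finishing an interval as soon as the probability that none of its events occurs is at most $\theta$. The last interval may be unfinished. By Harris's inequality, adding an index multiplies this probability by at least $1/2$. Hence it is at least $\theta/2$ for every interval.

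Suppose that $2k$ intervals are finished. By symmetry and a union bound, with probability at least $1-2k\theta=1/2$ they have arms that are alternately open and closed. In that case $X_P\ge2k$. This gives $N_P\ge k$, a contradiction. So there are at most $2k$ intervals in all. By Harris's inequality, no $E_i$ occurs with probability at least $c_1=(\theta/2)^{2k}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:meet}}\label{sec:meet}

We use the duality between flows and metrics, and the fact that flows in the plane must cross. These ideas appear in the work of Biswal, Lee and Rao~\cite{BLR} and of Matou\v{s}ek~\cite{Mat}. Here the given paths may avoid most of the mass, so we must also choose the terminals of the flow. The next lemma locates them.

Let $\mathcal C$ be a family of connected subsets of $V(H)$. Let $d$ be the distance, possibly infinite, in the graph on $V(H)$ that joins two vertices when they lie in a common member of $\mathcal C$. Put $\Gamma_k(W)=\{v:d(v,W)\le k\}$. If $W$ is connected in $H$, then so is $\Gamma_k(W)$.

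\begin{lemma}\label{lem:center}
Suppose that for every heavy pair $(A,B)$ some member of $\mathcal C$ meets both $A$ and $B$. Then there is a vertex $x$ such that every component of $H-\Gamma_{10}(x)$ is light.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:meet}]
Let $\mathcal S$ be the union of the supports of the $\nu_P$. Consider the compact convex set of costs
\[
\mathcal Y=\Big\{y\in[0,\infty)^{\mathcal S}:\ \sum_S\nu_P(S)y(S)\le1\text{ for every }P\Big\}.
\]
A \emph{link} between $u$ and $v$ is a nonempty family of paths in $\mathcal S$ whose union is connected and contains $u$ and $v$. Its cost is the sum of the costs of its paths. Let $D_y(u,v)$ be the smaller of $800$ and the least cost of a link. This function satisfies the triangle inequality, and it is continuous and concave in $y$.

Let $\mathcal Z$ be the family of connected sets $Z$ such that every component of $H-Z$ is light. Any two members $Z,Z'$ intersect. Otherwise $Z'$ lies in a component $J$ of $H-Z$, and the connected set $V(H)\setminus J$ lies in a component of $H-Z'$. Then two light sets cover $H$, which is impossible.

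Put $\Delta_y(Z)=\max_{u,v\in Z}D_y(u,v)$. For each $y\in\mathcal Y$, Lemma~\ref{lem:center} applies to $\mathcal C=\{S:y(S)\le1\}$ and gives a set $Z=\Gamma_{10}(x)\in\mathcal Z$. Since $H-x$ is connected and heavy, $Z\ne\{x\}$. So $x$ lies on a member of $\mathcal C$, and in particular heavy pairs exist. Every vertex of $Z$ has a link to $x$ of cost at most $10$. Thus $\Delta_y(Z)\le20$.

Fix a vertex $x_Z$ in each $Z\in\mathcal Z$. For a distribution $\rho$ on $\mathcal Z$, let $F(\rho,y)=\E D_y(x_Z,x_{Z'})$, where $Z,Z'$ are independent samples from $\rho$. The correspondence
\[
(\rho,y)\ \mapsto\ \Big(\operatorname*{argmin}_{\rho'}\E_{Z\sim\rho'}\Delta_y(Z)\Big)\times\Big(\operatorname*{argmax}_{y'\in\mathcal Y}F(\rho,y')\Big)
\]
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\rho,y^*)$. Every $Z$ in the support of $\rho$ has $\Delta_{y^*}(Z)\le20$, and any two such sets intersect. Hence
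\[
F(\rho,y)\le F(\rho,y^*)\le40\qquad\text{for all }y\in\mathcal Y.
\]

A \emph{rule} assigns to each ordered pair of vertices either a link or a failure, where a failure costs $800$. Then $F(\rho,y)$ is the least expected cost of a rule on $(x_Z,x_{Z'})$. By the minimax theorem, a single randomized rule has expected cost at most $40$ for all $y\in\mathcal Y$. This rule fails with probability at most $1/20$. If $\kappa(S)$ is the probability that it uses $S$, then
\begin{equation}\label{eq:load}
\sum_S\kappa(S)y(S)\le40\qquad\text{for all }y\in\mathcal Y.
\end{equation}

Let $\beta=\max_{P,P'}\langle\nu_P,\nu_{P'}\rangle$, which is positive. For each $P'$ the function $S\mapsto\langle\mathbf 1_S,\nu_{P'}\rangle/\beta$ belongs to $\mathcal Y$, where $\mathbf 1_S$ is the unit weight on $S$. So~\eqref{eq:load} gives $\langle\kappa,\nu_{P'}\rangle\le40\beta$. This in turn shows that $S\mapsto\langle\mathbf 1_S,\kappa\rangle/(40\beta)$ belongs to $\mathcal Y$. Using~\eqref{eq:load} again, we get $\langle\kappa,\kappa\rangle\le1600\beta$.

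Finally, sample five independent vertices distributed as $x_Z$. Apply an independent copy of the rule to each of the ten pairs. With probability at least $1/2$ there is no failure, and the links then give a continuous map from $K_5$ to $H$. By the van Kampen--Flores theorem, the links of two disjoint edges of $K_5$ share a vertex. There are $15$ pairs of disjoint edges. For each of them the two links are independent, so they meet with probability at most $\langle\kappa,\kappa\rangle$. Hence $15\cdot1600\beta\ge1/2$.
\end{proof}

To prove Lemma~\ref{lem:center} we need a version of the Lipton--Tarjan lemma~\cite{LT} in which the paths need not form a tree. Its proof is a filling argument modulo $2$ in the style of Gromov~\cite{Gro}.

\begin{lemma}\label{lem:three}
Fix a vertex $o$ of $H$. For each vertex $v$, let $R_v$ be a connected set containing $o$ and $v$. There are $u,v,w$ such that every component of $H-(R_u\cup R_v\cup R_w)$ has mass at most $1/2$.
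\end{lemma}

\begin{proof}
Add edges to make $H$ a triangulation of the sphere; this only strengthens the conclusion. Suppose that for every face $f=uvw$, the graph $H-(R_u\cup R_v\cup R_w)$ has a component $J_f$ of mass greater than $1/2$. For an edge $e=uv$, let $J_e$ be the unique component of $H-(R_u\cup R_v)$ of mass greater than $1/2$. It contains $J_f$ for both faces $f$ at $e$.

Choose a path $\gamma_v$ in $R_v$ from $o$ to $v$, and work modulo $2$. The cycle $\gamma_u+e+\gamma_v$ is the boundary of two complementary sets of faces. None of its edges has an endpoint in $J_e$, so all faces incident to $J_e$ lie in one of these sets. Let $D_e$ be the other set.

For $f=uvw$, the sum $f+D_{uv}+D_{vw}+D_{wu}$ has zero boundary, so it contains all faces or none. It omits the faces incident to $J_f$, so it is zero. Summing over $f$ counts every $D_e$ twice. Thus the sum of all faces is zero, a contradiction.
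\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
By hypothesis, any two heavy connected sets are at distance at most $1$.

\emph{Chains.} Fix a vertex $o$. For each $v$, take a shortest sequence $o=x_0,\dots,x_k=v$ in which consecutive vertices are adjacent in $H$ or lie in a common member of $\mathcal C$. Let the \emph{block} $Q_i$ be a member of $\mathcal C$ containing $x_i$ and $x_{i+1}$ if there is one, and $\{x_i\}$ otherwise. Call $Q_0,\dots,Q_k$ a \emph{chain}. Each block has $d$-diameter at most $1$, and every run of consecutive blocks has connected union. Since the sequence is shortest,
\begin{equation}\label{eq:geodesic}
d(Q_i,Q_j)\ge|i-j|-2.
\end{equation}
By Lemma~\ref{lem:three}, there is a union $Z$ of three chains such that every component of $H-Z$ has mass at most $1/2$.

\emph{Groups.} Call the components of $H-\Gamma_1(Z)$ \emph{groups}. A member of $\mathcal C$ that meets a group avoids $Z$. So all heavy groups lie in one component of $H-Z$, and their total mass is at most $1/2$. Call a vertex \emph{good} if it is in no heavy group. The good vertices are partitioned into light \emph{units}: the light groups, and the single vertices of $\Gamma_1(Z)$.

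\emph{Routes.} A \emph{route} to $z\in Z$ is a walk in $H$ that ends at $z$ and has two properties. It never leaves $\Gamma_1(Z)$ after entering it, and all its vertices in $\Gamma_2(Z)$ lie in $\Gamma_2(z)$. We have:
\begin{equation}\label{eq:extend}
\text{a walk stopped at its first vertex in $\Gamma_2(Z)$ extends to a route.}
\end{equation}
To extend it, walk inside one member of $\mathcal C$ until first reaching $\Gamma_1(Z)$, and then inside another member to $Z$. Either stage may be empty.

For $I\subseteq Z$, let $w(I)$ be the mass of the good vertices that have a route to a vertex of $I$. The function $w$ is subadditive, and $w(Z)\ge1/2$ by~\eqref{eq:extend}. We claim that
\begin{equation}\label{eq:far}
\text{if $I,J\subseteq Z$ are connected and $w(I),w(J)\ge3\eta$, then $d(I,J)\le5$.}
\end{equation}

Since units are light, we can split them into two classes so that each class contains vertices of mass at least $\eta$ with routes to $I$. One of the classes contains vertices of mass at least $\eta$ with routes to $J$. Let $B$ be the union of $J$ and the routes to $J$ from that class. Let $A$ be the union of $I$ and the routes to $I$ from the other class. Both sets are heavy and connected, so there are $a\in A$ and $a'\in B$ with $d(a,a')\le1$.

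Suppose one of $a,a'$ lies outside $\Gamma_2(Z)$. Then either $a=a'$, or a member of $\mathcal C$ contains both and avoids $\Gamma_1(Z)$. In either case they lie in the same group. But the part of a route outside $\Gamma_1(Z)$ lies in the group where the route starts. That group would belong to both classes, which is impossible. So $a,a'\in\Gamma_2(Z)$. Hence $a\in\Gamma_2(I)$ and $a'\in\Gamma_2(J)$, which proves~\eqref{eq:far}.

\emph{The center.} We show that some block $Q$ of the three chains has $w(Q)\ge3\eta$. Suppose not, and take a chain on which $w$ is at least $1/6=50\eta$. Let $I$ be its shortest initial run with $w(I)\ge3\eta$, so that $w(I)<6\eta$. Skip the next seven blocks and let $J$ be the rest. Then $w(J)\ge50\eta-6\eta-21\eta>3\eta$. By~\eqref{eq:geodesic} we have $d(I,J)\ge6$, contradicting~\eqref{eq:far}.

Fix such a block $Q$ and a vertex $x\in Q$. Call a block \emph{near} if it is within distance $5$ of $Q$. Near blocks lie in $\Gamma_7(x)$. Any two of them are within distance $11$, so by~\eqref{eq:geodesic} each chain has at most $14$. The other blocks of the three chains form at most $45$ runs. By~\eqref{eq:far}, each run has $w<3\eta$. Hence there are good vertices of total mass at least $1/2-135\eta>\eta$ all of whose routes end in near blocks.

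Let $v$ be one of these vertices, and put $W=\Gamma_9(x)$. By~\eqref{eq:extend}, a walk from $v$ can first enter $\Gamma_2(Z)$ only at a vertex of $W$. So either $v\in W$, or the component of $v$ in $H-W$ avoids $\Gamma_2(Z)$. In the second case this component lies in the group of $v$, and is light. It follows that the union $A$ of $W$ and all light components of $H-W$ is heavy. It is also connected.

Suppose that $H-\Gamma_{10}(x)$ had a heavy component $B$. Then $B$ would lie in a heavy component of $H-W$, which is disjoint from $A$. A member of $\mathcal C$ that meets $B$ avoids $W$, so it stays in that component. Thus $d(A,B)\ge2$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}

We use the cluster representation of the Widom--Rowlinson model (see~\cite{GHM}) and a standard bottleneck argument.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
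Choose $z$ so that $p'=pz/(z+4)>1/2$. Given $G_p$, the set $O$ of vertices with nonzero spin has probability proportional to $z^{|O|}2^{k(O)}$, where $k(O)$ is its number of components. A vertex of the triangular lattice is adjacent to at most three components. So, given the rest of $O$, the odds that a kept vertex belongs to $O$ are at least $z/4$. After averaging over $G_p$, the set $O$ therefore dominates site percolation with parameter $p'$.

Let $F$ be the event that $O$ lacks a left--right crossing or lacks a top--bottom crossing of the rhombus. On $F$, the complement of $O$ crosses the rhombus. Site percolation on the triangular lattice with parameter $1-p'<1/2$ has exponentially decaying connection probabilities~\cite{Kes}. So $\E\mu(F)\le e^{-2\gamma L}$ for some $\gamma>0$ and all large $L$. By Markov's inequality, $\mu(F)\le e^{-\gamma L}$ with probability at least $1-e^{-\gamma L}$.

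Every left--right crossing meets every top--bottom crossing. Hence, outside $F$, all crossings in $O$ have the same sign. Let $f=\pm1$ be this sign, and let $f=0$ on $F$. By symmetry $\Var_\mu(f)=1-\mu(F)$.

One update cannot change $f$ from $+1$ to $-1$. Indeed, the updated vertex would have to lie on a $+$ crossing before the update and have spin $-$ after it. This is forbidden, since it has a $+$ neighbor. So every transition that changes $f$ starts or ends in $F$, and changes $f$ by $1$. The Dirichlet form of $f$ is therefore at most $\mu(F)$, and
\[
\Trelax\ge\frac{1-\mu(F)}{\mu(F)}\ge e^{\gamma L}-1. \qedhere
\]
\end{proof}

\end{document}
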